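# Satisfying Every Commodity: Fast Convergence to Wardrop Equilibria by Tempered Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fischer, Räcke, and Vöcking showed that in a single-commodity routing game, imitation quickly gives almost all agents a latency within a factor $1+\delta$ of the average. They asked whether something similar holds for many commodities when each agent compares herself with her own commodity. We answer this question.

For their policy the answer is no. There are instances of size polynomial in $K$, with latency functions of degree four, in which a tenth of all agents is unsatisfied in each of the first $2^K/K$ rounds, for a constant $\delta$. The same happens to a broad class of *unbiased* policies.

A small bias against popular paths makes the answer yes. Our *tempered replication policy* is Markovian and uses no information about the state of other commodities. In every game of bounded relative slope and from every initial flow, it satisfies all but an $\epsilon$ fraction of *every* commodity and keeps doing so forever. The number of rounds is polynomial in the relative slope and nearly linear in $1/\delta$. It is polylogarithmic in $1/\epsilon$, the number of paths, and all ratios of latencies and demands. Its dependence on the ratio between the scales of the commodities is optimal for local policies.

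**Keywords:** Adaptive routing, Wardrop equilibria, asymmetric games, convergence time

## 1. INTRODUCTION

A Wardrop equilibrium is stable because no agent has a reason to change her route. For an approximate equilibrium to be stable in this sense, the gain available to an agent must be small compared with her *own* latency. A commuter who could save half of a ten-minute trip will do so, even if other users of the network travel for days.

Fischer, Räcke, and Vöcking [10] showed that simple sampling policies approach equilibrium in a number of rounds that depends only logarithmically on the numbers in the instance. For one commodity, their error is relative to the latency that the agents experience. For several commodities, it is relative to the average latency of the whole network. This says nothing about a commodity whose latencies are far below that average, and such commodities may contain nearly all agents. The first open problem of [10] asks whether almost all agents can be satisfied quickly on the scale of their own commodities.

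We show that the obstacle is real. A commodity with large latencies can be almost at equilibrium and still drift slowly. Commodities with smaller latencies must follow the drift, and they can amplify it. A chain of such commodities turns an imperceptible drift into a fast oscillation that lasts exponentially long.

The remedy is to aim at a slightly perturbed equilibrium that can be approached geometrically fast. Each commodity must perturb its latencies in proportion to its own scale, which is unknown in advance and changes during the process. We prove that its current average latency can serve as this scale.

### 1.1 The Model

#### 1.1.1 Wardrop's traffic model

We use the model of [10, 19]. There are a finite set $E$ of resources and $k$ commodities with demands $r_i>0$ summing to $1$. Commodity $i$ has a set $\mathcal P_i$ of at most $N$ *paths*, which are arbitrary nonempty subsets of $E$. Paths of different commodities are regarded as distinct, and every resource lies on some path.

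A feasible flow is given by a probability vector $p_i=(p_P)_{P\in\mathcal P_i}$ for each commodity. We put $f_P=r_ip_P$ and $f_e=\sum_{P\ni e}f_P$, and use $p$ and $f$ interchangeably. Each latency function $\ell_e$ is continuous and non-decreasing on $[0,1]$, and positive and differentiable on $(0,1]$. Write
$$\ell_P=\sum_{e\in P}\ell_e(f_e),\qquad \bar\ell_i=\sum_{P\in\mathcal P_i}p_P\ell_P,\qquad \bar\ell=\sum_i r_i\bar\ell_i .$$
The Wardrop equilibria are the minimizers of the convex potential $\Phi(f)=\sum_e\int_0^{f_e}\ell_e(u)\,du$ [4]. All agents act simultaneously in rounds, and we work in the fluid limit. A policy is *Markovian* if its moves depend only on the current flow and latencies.

#### 1.1.2 Relative slope

We assume that all latency functions have *relative slope* $d\ge1$, that is, $x\ell'(x)\le d\,\ell(x)$. Polynomials of degree at most $d$ with nonnegative coefficients are examples. Let $\psi(z)=(z^{d+1}-1)/(d+1)$.

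**Fact 1.** *For $x,y\in(0,1]$,*

*(a) $\int_x^y\ell(u)\,du\le x\,\ell(x)\,\psi(y/x)$, and*

*(b) $x\big(\sqrt{\ell(x)}-\sqrt{\ell(y)}\big)^2\le 2d\int_y^x(\ell(u)-\ell(y))\,du$.*

*Proof.* The function $\ell(u)/u^d$ is non-increasing. Thus $\ell(u)\le\ell(x)(u/x)^d$ for $u\ge x$, and the reverse inequality holds for $u\le x$. Integration gives (a).

Let $L=\max\{\ell(x),\ell(y)\}$. For $u$ between $x$ and $y$ we have $|\ell(u)-\ell(x)|\le (dL/x)|u-x|$. This follows from Bernoulli's inequality if $u<x$, and from $\ell'\le dL/x$ if $u>x$. The region under $|\ell(u)-\ell(y)|$ therefore contains a triangle of area $x(\ell(x)-\ell(y))^2/(2dL)$. Since $L\le(\sqrt{\ell(x)}+\sqrt{\ell(y)})^2$, this gives (b). □

#### 1.1.3 Commodity-wise equilibria

**Definition 1.** *A flow is at a* commodity-wise $\delta$-$\epsilon$-equilibrium *if for every commodity $i$,*

1. *every path $P\in\mathcal P_i$, used or not, has $\ell_P\ge(1-\delta)\bar\ell_i$, and*
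2. *at most an $\epsilon$ fraction of the agents of commodity $i$ use paths with $\ell_P>(1+\delta)\bar\ell_i$.*

This is more than [10] asks for. It compares agents with all available paths, and it counts exceptions within each commodity.

Two numerical parameters enter our bounds, both through their logarithms. The *spread* $\Psi\ge1$ is an upper bound on $\ell_P(f)/\bar\ell_i(f)$ over all feasible $f$, all $i$, and all $P\in\mathcal P_i$. The *range* compares different commodities:
$$R=\frac{\max_f\bar\ell(f)}{\min_{f,i}\,r_i\bar\ell_i(f)} .$$
Both are finite even if latencies vanish at zero. Let $c_{\min}$ and $c_{\max}$ be the extreme values of $\sum_{e\in P}\ell_e(1)$ over all paths. Then $\bar\ell_i\ge\sum_Pp_P(r_ip_P)^dc_{\min}\ge(r_i/N)^dc_{\min}$. Hence $(N/\min_ir_i)^{d+1}c_{\max}/c_{\min}$ bounds $R$ and is a valid choice of $\Psi$.

### 1.2 Summary of Results

Let $M=\ln\big(8N/\min\{\epsilon,\delta/\Psi\}\big)$. Our main result, Theorem 7, is that the tempered replication policy is at a commodity-wise $\delta$-$\epsilon$-equilibrium in all rounds after the first
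$$O\!\left(\Big(\frac{d^3M^2}{\delta}+d^8M^4\Big)\big(M+\ln(dR)\big)\right).$$
For nonnegative polynomials in coefficient representation, this is polynomial in $1/\delta$, $\log(1/\epsilon)$, and the description length of the instance, even if there are exponentially many paths.

Two lower bounds complement this result. Theorem 8 shows that unbiased policies need exponentially many rounds merely to satisfy more than nine tenths of all agents once. This class contains the exploration-replication policy of [10], and our own policy with its bias removed. Theorem 9 shows that every local policy needs $\Omega(\log R)$ rounds. This matches the upper bound when the other parameters are constant.

Our policy uses more information than that of [10]: an agent needs the shares of the two paths she compares, and two aggregate numbers about her own commodity. The policy also need not decrease $\Phi$ in every round.

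### 1.3 Related Work

The closest work is [10], from which we take the problem, the relative slope, and steps of relative size $1/d$. Its methods were carried over to one agent per commodity on acyclic networks [9] and to symmetric atomic games [1].

No-regret and mirror descent methods [5, 6, 18] bound aggregate errors by inverse polynomials in the number of rounds. Resolving the smallest commodity through such a bound takes a number of rounds polynomial in $R$. Stateless algorithms with polylogarithmic convergence time are known for packing problems [3, 14], where the guarantee concerns the global objective. We know of no earlier rerouting policy that provably reaches commodity-wise equilibria in time polynomial in the description length.

The ingredients of our policy are standard. Entropic perturbation of $\Phi$ goes back to Fisk [11], and the corresponding learning rules are studied in [8, 17]. Keeping multiplicative weights above a floor is a device from [12]. Geometric convergence for a *fixed* regularizer is well understood [13, 17], and we use the usual three-point argument from that theory. Our regularizer depends on the state, so these results do not apply. Route choice whose dispersion scales with travel cost also occurs in transportation research. Qu et al. [15] derive stability conditions for such dynamics from their Jacobians.

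Exponential lower bounds are known for improvement dynamics in atomic congestion games [1, 16], where separating latency scales is a familiar technique. They are also known for regularized learning in finite potential games [2]. The potentials in these settings are not convex. Nonatomic dynamics can be chaotic when steps are too large [7]. Our lower bound holds with a convex potential and any small constant step size.

## 2. THE TEMPERED REPLICATION POLICY

The policy has a step size $\gamma$, a floor $\beta$, and a bias $\eta$. With $M=\ln(1/\beta)$, we require
$$\gamma=\frac1{6(d+1)},\qquad 0<\beta\le\frac1{8N},\qquad 0<\eta\le\frac{1}{2^{22}d^5M^3}.\tag{1}$$
From now on we abbreviate $a_i=\bar\ell_i(f)$. A prime denotes the value after one round.

**Definition 2 (Tempered replication).** *In one round, commodity $i$ changes its shares to*
$$p'_P=\max\Big\{\beta,\;Z_i\,p_P^{\,1-\gamma\eta}\,e^{-\gamma\ell_P/a_i}\Big\},\tag{2}$$
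*where $Z_i>0$ is chosen so that the new shares sum to one.*

The sum of the right-hand sides is strictly increasing in $Z_i$ wherever it exceeds $\beta|\mathcal P_i|$. So $Z_i$ is unique and depends continuously on $p$.

The update is realized if every agent, currently on a path $P$, performs two steps.

1. *Sampling:* Draw a path $Q$ of the same commodity with probability $p'_Q$.
2. *Migration:* Move to $Q$ with probability $\big(1-\frac{p'_Pp_Q}{p_Pp'_Q}\big)_+$.

Indeed, the net inflow to $P$ is then $\sum_Q(p_Qp'_P-p_Pp'_Q)=p'_P-p_P$.

After one round the state lies in $X=\{p: p_P\ge\beta\text{ for all }P\}$, and it stays there. For $p\in X$, define the *perceived latency*
$$h_P=\ell_P/a_i+\eta\ln p_P .$$
Away from the floor, the migration probability is $(1-e^{-\gamma(h_P-h_Q)})_+$. Thus agents imitate those who do better, with a slight preference for rare paths.

### 2.1 Progress in One Round

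Let $H(p_i)=\sum_{P\in\mathcal P_i}p_P\ln(|\mathcal P_i|\,p_P)$, and let $\mathrm{KL}$ denote relative entropy. We write $\|\cdot\|$ for the $1$-norm and use Pinsker's inequality $\|p_i-q_i\|^2\le2\,\mathrm{KL}(p_i\|q_i)$. On $X$, all logarithms of shares lie in $[-M,0]$. Hence for $p,q\in X$,
$$0\le H(p_i)\le M,\qquad \mathrm{KL}(q_i\|p_i)\le M,\qquad |H(p_i)-H(q_i)|\le\tfrac M2\|p_i-q_i\|.\tag{3}$$
For a vector $w$ of weights, put
$$F_w(p)=\Phi(f)+\eta\sum_ir_iw_iH(p_i).$$
A round decreases $F_a$ if the weights $a$ are frozen at their values before the round. We show that the same quantity that bounds this decrease also limits the growth of the weights.

Fix $p\in X$. Write $z_P=p'_P/p_P$ and $Z_i=e^{\gamma\mu_i}$. Then (2) says
$$\ln z_P=\gamma(\mu_i-h_P)+\lambda_P,\qquad\lambda_P\ge0,\qquad\lambda_P=0\text{ unless }p'_P=\beta.\tag{4}$$
Define the *gain* of the round as
$$G=\sum_ir_ia_i\sum_{P\in\mathcal P_i}p_Pg_P,\qquad g_P=(\mu_i-h_P)\,\psi(z_P).$$

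**Lemma 2.** *For $p\in X$ we have $\mu_i\le1$, $G\ge0$, and*

*(a) $F_a(p')-F_a(p)\le-G/2$,*

*(b) $\sum_ir_ia_i\|p'_i-p_i\|^2\le G/d$,*

*(c) $\sum_ir_i(a'_i-a_i)_+^2/a_i\le3dG$,*

*(d) for every $q\in X$,*
$$\sum_ir_ia_i\big(\mathrm{KL}(q_i\|p'_i)-\mathrm{KL}(q_i\|p_i)\big)\le-\gamma\sum_ir_ia_i\langle h,p_i-q_i\rangle+G/6.$$

*Proof.* By (4) and Jensen's inequality, $1=\sum_Pp_Pz_P\ge e^{\gamma(\mu_i-\langle h,p_i\rangle)}$. Thus $\mu_i\le\langle h,p_i\rangle\le1$.

If $z_P>1$, then $\lambda_P=0$ and $h_P<\mu_i\le1$. As $\eta M\le1$, we get $\ln z_P\le2\gamma$ and
$$z_P>1\quad\Longrightarrow\quad \ell_P\le2a_i\ \text{ and }\ z_P^{d+1}\le e^{1/3}<\sqrt2.\tag{5}$$
If $z_P\le1$, then $\gamma(\mu_i-h_P)\le\ln z_P\le0$. In both cases $\gamma g_P\ge\psi(z_P)\ln z_P$, so
$$g_P\ge6(z_P^{d+1}-1)\ln z_P\ge6(z_P-1)(z_P^d-1)\ge0.\tag{6}$$
The middle step uses $1-z\le-\ln z$ for $z\le1$, and $z-1\le z\ln z$ for $z\ge1$. In particular,
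$$U:=\sum_ir_ia_i\sum_Pp_P(z_P-1)_+^2\le G/(6d).\tag{7}$$

(a) The ratio $z_e=f'_e/f_e$ is the average of $z_P$ over $P\ni e$ with weights $f_P/f_e$. Fact 1(a) and convexity of $\psi$ give $\Phi(f')-\Phi(f)\le\sum_Pf_P\ell_P\psi(z_P)$. Each commodity has $\sum_Pp_P(z_P-1)=0$. Hence $F_a(p')-F_a(p)$ is at most the sum, with weights $r_ia_ip_P$ and with $z=z_P$, of
$$\begin{aligned}&\frac{\ell_P}{a_i}\psi(z)+(\eta\ln p_P-\mu_i)(z-1)+\eta(z\ln z-z+1)\\&\qquad=-g_P+(\mu_i-\eta\ln p_P)\int_1^z(s^d-1)\,ds+\eta(z\ln z-z+1).\end{aligned}$$
Both the integral and $z\ln z-z+1$ lie between $0$ and $(z-1)(z^d-1)$. Also $\mu_i-\eta\ln p_P\le2$. By (6), the expression is at most $-g_P/2$.

(b) We have $\|p'_i-p_i\|=2\sum_Pp_P(z_P-1)_+$. By Cauchy–Schwarz, the sum in (b) is at most $4U$.

(c) Let $x_P=\max\{1,z_P\}$ and $x_e=\max\{1,z_e\}$. By the relative slope and (5),
$$a'_i-a_i\le\sum_{P\in\mathcal P_i}\sum_{e\in P}p_P\ell_e\,(x_Px_e^d-1)\le\sqrt2\sum_{P\in\mathcal P_i}\sum_{e\in P}p_P\ell_e\big((z_P-1)_++d(z_e-1)_+\big).$$
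The weights $p_P\ell_e$ sum to $a_i$. Cauchy–Schwarz and summation over $i$ give
$$\sum_ir_i\frac{(a'_i-a_i)_+^2}{a_i}\le4\sum_Pf_P\ell_P(z_P-1)_+^2+4d^2\sum_ef_e\ell_e(z_e-1)_+^2 .$$
By Jensen's inequality the second sum on the right is at most the first, and by (5) the first is at most $2U$. The total is at most $16d^2U\le3dG$.

(d) We have $\langle\lambda,p'_i-q_i\rangle\le0$ and $\langle\ln z,p'_i\rangle=\mathrm{KL}(p'_i\|p_i)\ge0$. So (4) yields
$$\gamma\langle h,p'_i-q_i\rangle\le\langle\ln z,q_i\rangle=\mathrm{KL}(q_i\|p_i)-\mathrm{KL}(q_i\|p'_i).$$
Since $|z-1|\le(d+1)|\psi(z)|$, we also have
$$\gamma\langle h,p_i-p'_i\rangle=\gamma\sum_Pp_P(\mu_i-h_P)(z_P-1)\le\tfrac16\sum_Pp_Pg_P.$$
Add the two inequalities and sum with weights $r_ia_i$. □

## 3. ASYMMETRIC GAMES

We first prove geometric convergence to a rest point. We then translate this into a guarantee for each commodity.

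### 3.1 Geometric Convergence

By Brouwer's theorem, the update has a fixed point $p^*\in X$. In this section, stars denote values at $p^*$. By (4),
$$h^*_P\ge\mu^*_i\quad\text{for all }P\in\mathcal P_i,\quad\text{with equality if }p^*_P>\beta.\tag{8}$$
Hence $s_i:=\langle h^*,p_i-p_i^*\rangle\ge0$ for all $p\in X$. We measure the error by
$$\Delta:=F_{a^*}(p)-F_{a^*}(p^*)=B+\sum_ir_ia_i^*\big(s_i+\eta\,\mathrm{KL}(p_i\|p_i^*)\big),\tag{9}$$
where $B=\sum_e\int_{f_e^*}^{f_e}(\ell_e(u)-\ell_e^*)\,du$. All terms on the right are nonnegative.

The policy uses the weights $a$ rather than $a^*$, so $\Delta$ need not decrease. However, $\Delta$ controls how wrong these weights are.

**Lemma 3.** *For $p\in X$,*
$$\sum_ef_e\big(\sqrt{\ell_e}-\sqrt{\ell_e^*}\big)^2\le2dB\qquad\text{and}\qquad S:=\sum_ir_i\big(\sqrt{a_i}-\sqrt{a_i^*}\big)^2\le4d\Delta.$$

*Proof.* The first inequality is Fact 1(b). Let $b_i=\sum_{P\in\mathcal P_i}p_P\ell_P^*$. The numbers $\sqrt{a_i}$ and $\sqrt{b_i}$ are the Euclidean norms of the vectors $(\sqrt{p_P\ell_e})$ and $(\sqrt{p_P\ell^*_e})$, indexed by pairs $e\in P\in\mathcal P_i$. The triangle inequality therefore gives $\sum_ir_i(\sqrt{a_i}-\sqrt{b_i})^2\le2dB$.

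Next, $b_i/a_i^*=1+s_i+\theta_i$ with $\theta_i=-\eta\langle\ln p_i^*,p_i-p_i^*\rangle$. Here $|\theta_i|\le\frac{\eta M}2\|p_i-p_i^*\|\le1$. By Pinsker's inequality and $\eta M^2\le1$,
$$\big(\sqrt{1+s_i+\theta_i}-1\big)^2\le(\sqrt{s_i}+|\theta_i|)^2\le2\big(s_i+\eta\,\mathrm{KL}(p_i\|p_i^*)\big).$$
Thus $\sum_ir_i(\sqrt{b_i}-\sqrt{a_i^*})^2\le2(\Delta-B)$, and $S\le4dB+4(\Delta-B)\le4d\Delta$. □

Our Lyapunov function has two parts. The first records progress while a good path is growing but still carries too little flow to affect the potential. It is weighted by the *current* average latencies:
$$V=\sum_ir_ia_i\,\mathrm{KL}(p_i^*\|p_i).$$

**Lemma 4.** *For $p\in X$,*
$$V'\le\Big(1-\frac{\gamma\eta}4\Big)V-\frac\gamma2\Delta+\frac{4dM}{\gamma\eta}\,G.$$

*Proof.* We have $\langle\ln p_i,p_i-p_i^*\rangle=H(p_i)-H(p_i^*)+\mathrm{KL}(p_i^*\|p_i)$. Together with convexity of $\Phi$, this gives
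$$\sum_ir_ia_i\langle h,p_i-p_i^*\rangle\ge\Delta+\eta V+\eta\sum_ir_i(a_i-a_i^*)\big(H(p_i)-H(p_i^*)\big).$$
Pinsker's inequality, applied in both directions, and (9) give
$$\sum_ir_i\big(\sqrt{a_i}+\sqrt{a_i^*}\big)^2\|p_i-p_i^*\|^2\le4V+4\Delta/\eta .$$
By (3), Cauchy–Schwarz, and Lemma 3, the term involving $a_i-a_i^*$ has absolute value at most
$$M\sqrt{\eta S(\Delta+\eta V)}\le M\sqrt{4d\eta}\,(\Delta+\eta V)\le\tfrac12(\Delta+\eta V).$$
Lemma 2(d) with $q=p^*$ now shows
$$\tilde V:=\sum_ir_ia_i\,\mathrm{KL}(p_i^*\|p'_i)\le V-\tfrac\gamma2(\Delta+\eta V)+G/6 .$$
It remains to update the weights. By Lemma 2(c), (3), and Cauchy–Schwarz,
$$V'\le\tilde V+\sum_ir_i(a'_i-a_i)_+\mathrm{KL}(p_i^*\|p'_i)\le\tilde V+\sqrt{3dG\cdot M\tilde V}\le\Big(1+\frac{\gamma\eta}4\Big)\tilde V+\frac{3dM}{\gamma\eta}G.$$
Substituting the bound on $\tilde V$ proves the lemma. □

The second part pays for the term in $G$. The error $\Delta$ is not quite suitable for this: a commodity with $a_i\ll a_i^*$ can change its entropy term considerably while contributing almost nothing to $G$. We therefore truncate the weights, and set
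$$\omega_i=\min\{a_i^*,4a_i\},\qquad W=F_\omega(p)-F_{a^*}(p^*).$$

**Lemma 5.** *For $p\in X$ we have $\Delta/2\le W\le\Delta$ and*
$$W'\le W-G/4+289\,d^2M^2\eta^2\Delta .$$

*Proof.* Let $I=\{i:4a_i<a_i^*\}$. For $i\in I$ we have $a_i\le a_i^*/4\le(\sqrt{a_i^*}-\sqrt{a_i})^2$. Hence
$$\sum_{i\in I}r_ia_i\le S,\qquad\sum_{i\in I}r_ia_i^*\le4S .$$
It follows that $0\le\Delta-W\le4\eta MS\le16d\eta M\Delta\le\Delta/2$.

For the second claim, write
$$W'-W=\big[F_a(p')-F_a(p)\big]+\eta\sum_ir_i(\omega_i-a_i)\big(H(p'_i)-H(p_i)\big)+\eta\sum_ir_i(\omega'_i-\omega_i)H(p'_i).$$
The first term is at most $-G/2$ by Lemma 2(a).

For every $i$ we have $(\omega_i-a_i)^2/a_i\le9(\sqrt{a_i^*}-\sqrt{a_i})^2$. For $i\in I$ the left side is $9a_i$, and for $i\notin I$ we use $\sqrt{a_i^*}+\sqrt{a_i}\le3\sqrt{a_i}$. By (3) and Lemma 2(b), the second term is at most
$$\tfrac{\eta M}2\sqrt{9S\cdot G/d}\le3\eta M\sqrt{\Delta G}.$$

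Finally, $\omega'_i-\omega_i$ is at most $0$ for $i\notin I$, and at most $4(a'_i-a_i)_+$ for $i\in I$. Since $0\le H\le M$, Lemma 2(c) bounds the third term by
$$4\eta M\sqrt{3dG\cdot S}\le14d\eta M\sqrt{\Delta G}.$$
The lemma follows from $17d\eta M\sqrt{\Delta G}\le G/4+289d^2M^2\eta^2\Delta$. □

When the two parts are combined, the bias yields a contraction of order $\eta$, whereas the wrong weights cost only order $\eta^2$.

**Theorem 6.** *Assume (1), and let $\rho=\gamma^2\eta/(64dM)$. From every initial flow, the error after $t\ge1$ rounds satisfies*
$$\Delta(t)\le6\,(1-\rho)^{t-1}\max_f\bar\ell(f).$$
*In particular, the rest point is unique and attracts every flow.*

*Proof.* Let $\kappa=\gamma\eta/(16dM)$ and $\Lambda=W+\kappa V$. Then $\rho=\kappa\gamma/4\le\gamma\eta/4$. Since $\gamma\ge1/(12d)$ and $289\cdot64\cdot144<2^{22}$, condition (1) gives $289d^2M^2\eta^2\le\rho$.

Add $\kappa$ times the inequality of Lemma 4 to that of Lemma 5. The terms in $G$ cancel, leaving
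$$\Lambda'\le W-\rho\Delta+\kappa(1-\gamma\eta/4)V\le(1-\rho)\Lambda .$$
On $X$ we have $\Delta\le2\Lambda$ and
$$\Lambda\le\Phi(f)+\eta M\bar\ell(f^*)+\kappa M\bar\ell(f)\le3\max_f\bar\ell(f).$$
The state lies in $X$ after one round, so the bound follows. By (9), $p(t)\to p^*$. □

### 3.2 Bicriteria Approximation for Every Commodity

**Theorem 7.** *Consider any instance of relative slope $d$, and let $\delta,\epsilon\in(0,1]$. Run the tempered replication policy with*
$$\beta=\frac{\min\{\epsilon,\delta/\Psi\}}{8N},\qquad M=\ln\frac1\beta,\qquad\eta=\min\Big\{\frac\delta{8M},\frac1{2^{22}d^5M^3}\Big\}.$$
*From every initial flow, the population is at a commodity-wise $\delta$-$\epsilon$-equilibrium in all rounds after the first*
$$O\!\left(\Big(\frac{d^3M^2}{\delta}+d^8M^4\Big)\big(M+\ln(dR)\big)\right).$$

*Proof.* We have $\delta,\epsilon\ge\beta$ and $\ln(1/\eta)=O(M+\ln d)$. So Theorem 6 shows that, after the stated number of rounds and forever after,
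$$\Delta\le\frac{\delta^2\epsilon^2\beta\eta}{1024\,d}\,\min_ir_ia_i^*.\tag{10}$$

Fix a commodity $i$, and call $P\in\mathcal P_i$ *active* if $p_P^*>\beta$. There is an active path because $N\beta<1$. By (8), all paths satisfy $\ell_P^*/a_i^*\ge\mu_i^*$, and active paths satisfy $\ell_P^*/a_i^*\le\mu_i^*+\eta M$. Averaging over $p_i^*$ gives
$$1\le\mu_i^*+\eta M+N\beta\Psi\le\mu_i^*+\delta/4 .$$
Recall that $\mu_i^*\le1$. Hence $\ell_P^*\ge(1-\delta/4)a_i^*$ for all paths, and $\ell_P^*\le(1+\delta/8)a_i^*$ for active paths.

We transfer these bounds to the current flow. Put $\zeta=\delta/16$. Every resource on a path $P\in\mathcal P_i$ has load at least $\beta r_i$. By Lemma 3 and (10),
$$\big(\sqrt{\ell_P}-\sqrt{\ell_P^*}\big)^2\le\sum_{e\in P}\big(\sqrt{\ell_e}-\sqrt{\ell_e^*}\big)^2\le\frac{2d\Delta}{\beta r_i}\le\zeta^2a_i^*,$$
and likewise $(\sqrt{a_i}-\sqrt{a_i^*})^2\le4d\Delta/r_i\le\zeta^2a_i^*$. Therefore every path satisfies
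$$\sqrt{\ell_P/a_i}\ge\frac{1-\delta/4-\zeta}{1+\zeta}\ge1-\frac\delta2,$$
and every active path satisfies
$$\sqrt{\ell_P/a_i}\le\frac{1+\delta/16+\zeta}{1-\zeta}\le1+\frac\delta5 .$$
So no path is below $(1-\delta)a_i$, and no active path is above $(1+\delta)a_i$.

Finally, (9), (10), and Pinsker's inequality give $\|p_i-p_i^*\|\le\epsilon$. The inactive paths thus carry a share of at most $N\beta+\epsilon/2\le\epsilon$. □

The second open problem of [10] asks for a polynomial bound with respect to the potential in asymmetric games. For our policy this follows at once. At a commodity-wise equilibrium, convexity and the relative slope give $\Phi(f)-\min\Phi\le\delta\,\bar\ell(f)\le\delta(d+1)\Phi(f)$.

## 4. LOWER BOUNDS

### 4.1 Unbiased Policies are Slow

We only need to know how a policy treats a commodity with two paths $A$ and $B$. Let $x$ be the share of $A$, and let $\xi=(\ell_B-\ell_A)/(\ell_A+\ell_B)$ be the *imbalance*.

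**Definition 3 (Unbiased policy).** *A policy is* unbiased *with constants $0<m_0\le m_1$ if there is a function $g$ with the following properties on the domain $x\in[\frac14,\frac34]$, $|\xi|\le\frac12$. Every two-path commodity changes its share from $x$ to $x+g(x,\xi)$, and*
$$g(x,0)=0,\qquad m_0\le\frac{g(x,\xi_1)-g(x,\xi_2)}{\xi_1-\xi_2}\le m_1,\qquad|g(x_1,\xi)-g(x_2,\xi)|\le m_1|\xi|\,|x_1-x_2| .$$

For the $(0,\beta)$-exploration-replication policy of [10],
$$g(x,\xi)=\frac1{32d}\cdot\frac{2\xi}{1+|\xi|}\cdot\begin{cases}(1-x)\big((1-\beta)x+\beta/2\big),&\xi\ge0,\\ x\big((1-\beta)(1-x)+\beta/2\big),&\xi<0.\end{cases}$$
This policy is unbiased, with constants independent of $\beta\in[0,1]$. Every smooth $g$ with $g(x,0)=0$ and $\partial g/\partial\xi>0$ also qualifies. This covers the update (2) with $\eta=0$.

**Theorem 8.** *For all $m_0,m_1$ there is a $\delta>0$ such that, for every sufficiently large $K$, there is an instance with the following properties.*

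1. *It has $O(K^2)$ resources and $O(K^2)$ commodities, with equal demands and two paths each.*
2. *Its latency functions are polynomials of degree at most four, with nonnegative rational coefficients of $O(K^2)$ bits. Moreover, $\Psi=O(1)$ and $\ln R=O(K^2)$.*
3. *For every unbiased policy with these constants there is an initial flow such that, in every round $t\le2^K/K$, at least a tenth of all agents have latency greater than $1+\delta$ times the average of their commodity.*

For constant $\delta$ and $\epsilon$, tempered replication needs only $O(K^2)$ rounds on these instances.

The idea is to arrange the commodities in levels whose states are points near the unit circle. Level $0$ drifts exponentially slowly. Each further level chases the complex square of its predecessor and therefore turns twice as fast. The last level turns at constant speed, which is possible only if it is far from equilibrium.

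*Proof.* We may assume that $m_1$ is an integer. We choose constants $C_0,C_1,C_2$ and then a small $\sigma>0$, in this order and depending only on $m_0,m_1$. We take $C_0$ and $1/\sigma$ to be integers. Put
$$n=K/\sigma,\qquad w=4^{-K},\qquad\sigma_j=2^{j-K}\sigma,\qquad\epsilon_j=\sigma_j+1/n .$$
Then $\bar\epsilon_j:=\epsilon_0+\dots+\epsilon_j\le4\sigma$ for $j\le K$. In the estimates below, constants in $O(\cdot)$ do not depend on $C_1,C_2,\sigma$, or $K$. Those in $O_1(\cdot)$ may also depend on $C_1$.

*The instance.* There are levels $0,\dots,K$, each consisting of two groups $c=1,2$ of commodities. A group has $n$ commodities on levels below $K$, and $4Kn$ commodities on level $K$. All commodities have the same demand $r$.

The commodities of a group are built identically and start with equal shares, so their shares remain equal. Write the share of $A$ in group $c$ as $\frac12+\frac{y_c}8$. The state of a level is $u=y_1+\mathrm iy_2\in\mathbb C=\mathbb R^2$. Let $T(u)=u^2(2-|u|^2)$. Its coordinates are
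$$\begin{aligned}T_1(u)&=(2y_1^2-y_1^4)-(2y_2^2-y_2^4),\\T_2(u)&=\big((y_1+y_2)^2-\tfrac14(y_1+y_2)^4\big)-\big((y_1-y_2)^2-\tfrac14(y_1-y_2)^4\big).\end{aligned}$$

Each of the four linear forms $y_1,y_2,y_1\pm y_2$ can be read from a load. A resource on all $A$-paths of group $c$ receives load $nr(\frac12+\frac{y_c}8)$ from that level. A resource on all $A$-paths of group $1$ and all $A$-paths, or all $B$-paths, of group $2$ receives $nr(1+\frac{y_1\pm y_2}8)$. So each of the two summands of $T_c$, with its sign, is a fixed rational quartic $\pi$ evaluated at such a load divided by $nr$. Write $\pi=\pi^+-\pi^-$, where $\pi^\pm$ have nonnegative coefficients.

A commodity in group $c$ of level $j\ge1$ owns the following resources, whose latencies are all multiplied by $w^j$.

- For each summand $\pi$ of $T_c$, it owns two resources placed on the paths of level $j-1$ as just described. One also lies on its path $B$ and has latency $\pi^+(f_e/(nr))$. The other also lies on its path $A$ and has latency $\pi^-(f_e/(nr))$.
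- It owns a private resource on $B$ with latency $C_0$, and a private resource on $A$ with latency $C_0-4+8f_e/r$.

A commodity of level $0$ owns one private resource of constant latency on each path. In group $1$ both constants are $1$. In group $2$ they are $1-\sigma_0/(8m_1)$ on $A$ and $1+\sigma_0/(8m_1)$ on $B$.

*The dynamics of one group.* Consider group $c$ of level $j\ge1$. Let $y$ be its coordinate and $u$ the state of level $j-1$. A commodity adds at most $1/n$ to the arguments of the polynomials $\pi^\pm$ that it owns. Ignoring the resources owned by level $j+1$, we obtain
$$w^{-j}(\ell_B-\ell_A)=\chi:=T_c(u)-y+\frac{\varphi_c(u,y)}n,\qquad w^{-j}(\ell_A+\ell_B)=2C_0+\tilde\varphi_c(u,y).$$
Here $\varphi_c$ and $\tilde\varphi_c$ are polynomials of degree at most four whose coefficients are bounded by absolute constants.

Fix $C_0\ge8m_1$ so large that, in all states, $|\chi|\le C_0/4$ and $|\tilde\varphi_c|\le C_0$. For $|y|\le2$, define
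$$\tilde g(u,y,\chi)=8\,g\Big(\frac12+\frac y8,\ \frac{\chi}{2C_0+\tilde\varphi_c(u,y)}\Big).$$
This function vanishes at $\chi=0$. Its difference quotients in $\chi$ lie in $[m,1]$, where $m=8m_0/(3C_0)$. For fixed $\chi$, it is $O(|\chi|)$-Lipschitz in $(u,y)$.

The resources owned by level $j+1$ add $O(Knw\cdot w^j)$ to a path of level $j$, and $Knw\le\sigma_0/n$ for large $K$. Thus all paths of level $j$ have latency $\Theta(w^j)$, and properties 1 and 2 hold. Moreover, as long as $|y(t)|\le2$,
$$y(t+1)-y(t)=\tilde g\big(u(t),y(t),\chi(t)\big)+O(\sigma_0/n).\tag{11}$$

*The invariant.* Let $u_j(t)$ be the state of level $j$, and let $v_j(t)=u_j(t+1)-u_j(t)$. Put $\theta=m_0/m_1$ and $\tau=\lfloor2^K/K\rfloor\le1/(n\sigma_0)$. We claim that the initial states can be chosen so that, for all $j\le K$ and $t\le\tau$,

- (I) $\big||u_j(t)|-1\big|\le C_1\epsilon_j$,
- (II) $|v_j(t)|\le3\sigma_j$,
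- (III) $\theta-C_2\bar\epsilon_j\le\langle v_j(t),\mathrm iu_j(t)\rangle/\sigma_j\le1+C_2\bar\epsilon_j$.

We take $\sigma$ small enough that $C_1\epsilon_j\le1/10$, $C_1^2\epsilon_j\le1$, and $C_2\bar\epsilon_K\le\theta/2$. We also take it small enough that all terms $O_1(\epsilon_j)$ below are less than $1/4$.

Start level $0$ at $u_0(0)=1$. Its velocity is $\mathrm is+O(\sigma_0/n)$ with $s\in[\theta\sigma_0,\sigma_0]$. Hence $|u_0(t)-1|\le3/n$ for $t\le\tau$, and the claim holds for $j=0$.

Suppose that the claim holds for level $j<K$. Write
$$u=u_j,\qquad\hat u=u/|u|,\qquad b=\mathrm i\hat u^2,\qquad s=\langle v_j,\mathrm iu\rangle\in[0,\tfrac32\sigma_j].$$
We have $T(u)=\hat u^2\big(1-(|u|^2-1)^2\big)$. Since $C_1^2\epsilon_j\le1$, this gives
$$T(u)=\hat u^2+O(\epsilon_j).\tag{12}$$
The derivative of $T$ at $\hat u$ maps $v$ to $2\langle v,\mathrm i\hat u\rangle b$. So (I) and (II) give, for $t<\tau$,
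$$T(u(t+1))-T(u(t))=2s(t)b(t)+O_1(\epsilon_j\sigma_j),\qquad|b(t+1)-b(t)|=O(\sigma_j).\tag{13}$$

Let $y$ be coordinate $c$ of level $j+1$, and let $\nu(t)=y(t+1)-y(t)$. By the intermediate value theorem, we can choose $y(0)=T_c(u(0))+O(\epsilon_j)$ such that
$$\tilde g\big(u(0),y(0),\chi(0)\big)=2\sigma_jb_c(0).$$
This choice depends only on $u_j(0)$, so the initial states are well defined level by level. By (11), $\nu(0)=2\sigma_jb_c(0)+O(\epsilon_j\sigma_j)$.

We show by induction on $t\le\tau$ that $|y(t)|\le2$ and $|\nu(t)|\le4\sigma_j$. This holds for $t=0$. If it holds for $t$, then (11) gives $\chi(t)=O(\sigma_j)$. Therefore
$$y(t)=T_c(u(t))+O(\epsilon_j),\tag{14}$$
and in particular $|y(t+1)|\le2$. For $t<\tau$, the definition of $\chi$ and (13) yield
$$\chi(t+1)-\chi(t)=2s(t)b_c(t)-\nu(t)+O_1(\epsilon_j\sigma_j).$$
Now subtract (11) at times $t+1$ and $t$. Changing $(u,y)$ at the fixed value $\chi(t)$ changes $\tilde g$ by $O(\sigma_j^2)$. Changing $\chi$ afterwards contributes $m(t)(\chi(t+1)-\chi(t))$ for some $m(t)\in[m,1]$. Hence
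$$\nu(t+1)=(1-m(t))\,\nu(t)+m(t)\big(2s(t)b_c(t)+O_1(\epsilon_j\sigma_j)\big).\tag{15}$$
As $|2sb_c|\le3\sigma_j$, we get $|\nu(t+1)|\le4\sigma_j$. This completes the induction on $t$.

Applying this to both coordinates gives $|v_{j+1}|\le4\sqrt2\,\sigma_j\le3\sigma_{j+1}$, which is (II). By (12) and (14), $u_{j+1}=\hat u^2+O(\epsilon_j)$. The constant here does not depend on $C_1$, so (I) holds if $C_1$ is large enough.

For (III), define $s_c(0)=\sigma_j$ and $s_c(t+1)=(1-m(t))s_c(t)+m(t)s(t)$, using the numbers $m(t)$ of coordinate $c$. All values $s_c(t)/\sigma_j$ lie in the interval that (III) prescribes for level $j$. By (13) and (15), one round multiplies the difference $\nu-2s_cb_c$ by $1-m(t)\le1-m$ and adds $O_1(\epsilon_j\sigma_j)$. This difference therefore remains $O_1(\epsilon_j\sigma_j)$. Since $\mathrm iu_{j+1}=b+O(\epsilon_j)$,
$$\langle v_{j+1},\mathrm iu_{j+1}\rangle=2\big(s_1b_1^2+s_2b_2^2\big)+O_1(\epsilon_j\sigma_j).$$
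We have $b_1^2+b_2^2=1$ and $\sigma_{j+1}=2\sigma_j$. So (III) holds for level $j+1$ if $C_2$ is large enough in terms of $C_1$. This proves the claim.

*The last level.* Fix $t\le\tau$. By (I) and (III), some coordinate of $v_K(t)$ has absolute value at least $\theta\sigma/4$. The corresponding group has imbalance $|\xi|\ge\theta\sigma/(32m_1)$. Both of its shares are at least $1/4$. Its slower path therefore exceeds its average latency $\bar\ell_i$ by at least $\frac14|\xi|(\ell_A+\ell_B)>\delta\bar\ell_i$, where $\delta=\theta\sigma/(128m_1)$. The group contains two fifths of all agents, and at least a quarter of them use that path. □

The lower bound extends to the policy of [10] with any fixed shift $\alpha>0$, which acts as if $\alpha$ were added to every path. Scale the instance until the private constant term on each path exceeds $\alpha$, and then subtract $\alpha$ from it. The trajectory is unchanged, and the relative latency differences only grow.

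### 4.2 The Logarithm of the Range is Necessary

Call a deterministic policy *local* if the next flow of each commodity depends only on its own past flows and on the latencies observed so far on its own paths and resources. The policy may use unlimited memory. It may also know the paths, the demands, and bounds on $d$, $\Psi$, and $R$. Tempered replication is local.

**Theorem 9.** *For every $K$ there are two instances with the same paths and demands, affine latencies, $N=2$, $\Psi=O(1)$, and $\ln R=\Theta(K)$, with the following property. For every local policy, every common initial flow, and every $t\le K$, the flow after $t$ rounds fails to be a commodity-wise $\frac1{10}$-$\frac1{10}$-equilibrium in at least one of them.*

*Proof.* Take levels $0,\dots,K$, each with two commodities of demand $r=1/(2K+2)$ and with paths $A$ and $B$. Let $w=1/60$. A commodity of level $j\ge1$ owns two resources of latency $w^jf_e/r$. One lies on its path $A$ and on both $B$-paths of level $j-1$. The other lies on its path $B$ and on both $A$-paths of level $j-1$.

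In the first instance, the commodities of level $0$ have private resources of latency $1$ on $A$ and $2$ on $B$. In the second instance these constants are exchanged. The resources owned by level $j+1$ add at most $6w^{j+1}=w^j/10$ to a path of level $j$. On level $j$, average latencies are at least $w^j/2$ and path latencies are at most $3.1w^j$. This gives the bounds on $\Psi$ and $R$.

Consider a commodity-wise $\frac1{10}$-$\frac1{10}$-equilibrium of the first instance. A commodity with $\ell_B/\ell_A>11/9$ has a share of at least $0.9$ on $A$. This applies to level $0$. If it applies to level $j-1$, then level $j$ has $\ell_B\ge1.8w^j$ and $\ell_A\le1.3w^j$, so it applies to level $j$. Hence level $K$ has a share of at least $0.9$ on $A$. By symmetry, in the second instance it must have a share of at least $0.9$ on $B$.

The observations of a level $j\ge1$ depend only on the flows of levels $j-1$, $j$, and $j+1$. By induction on $t$, level $j$ has the same flow in both instances after $t\le j$ rounds. So level $K$ cannot meet both requirements. □

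## 5. OPEN PROBLEMS

We have not optimized the powers of $d$ and $M$ in Theorem 7. Can the number of rounds be reduced to $d/\delta$ times polylogarithmic factors?

The instances of Theorem 8 use quartic latencies and the general strategy sets allowed in [10]. Does the lower bound hold for affine latencies, or when the strategies are all source-sink paths of a graph?

In a finite population, sampling noise could take over the role of the slow drift in Theorem 8. Can polynomially many memoryless agents reach a commodity-wise equilibrium quickly and remain there?
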